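# Critical Drift Rate of an Unknown Control Input Matrix: A Nyquist-Type Limit of Adaptive Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—A linear plant with an unstable mode and $m$ inputs, updated every $h$ seconds, is considered. Its control input matrix contains an unknown bounded $p\times m$ factor, $p\le m$, which has no known sign, has singular values not less than one, and changes at a rate of at most $\nu$. The largest $\nu$ that a deterministic controller can tolerate is studied. 1) No controller stabilizes all such plants if $(m-3)\nu h\ge2\pi$ or $(m-p-1)\nu h\ge\pi$. 2) If $m\nu h\le\pi-\varepsilon$, $m$ is large and $mh$ is small, an explicit controller does so without any excitation assumption. This holds for matched plants under state feedback, and for plants of uniform relative degree with a known nominal stabilizer under output feedback. In this regime the critical rate is therefore asymptotically $\pi/(mh)$ when $p=o(m)$, and asymptotically within a factor of two of this value for every $p$. For square matched plants the order $1/(mh)$ holds for all $m\ge4$ and all $h$ below a bound independent of $m$. 3) Without any restriction on the update rate, the best robustness margin for a square factor and relative degree $\rho$ is of order $(m\nu)^{-\rho}$, provided $\nu\ge1$ and $m\ge4\rho+6$.

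## I. Introduction

Model reference adaptive control (MRAC) is needed most when the plant changes during operation. Its guarantees, however, are usually proved for constant parameters and extended to "quasi-stationary" ones. How fast the parameters may really change is unknown, particularly for the control input matrix. Three problems meet in this question.

The first problem is the sign of this matrix. It can be dispensed with by Nussbaum gains and universal search [2], [3], or by dynamic regressor extension and mixing (DREM) [4]. Glushchenko, Petrov and Lastochkin [1] combined DREM with separate estimates of an adjugate and a determinant to treat multivariable plants under initial excitation. Recent data-driven MRAC also works with an unknown input matrix [5]. All these results concern constant plants, and [1] closes by asking for an extension to quasi-stationary ones.

The second problem is time variation. Classical adaptive laws tolerate some sufficiently small drift rate [6], [7]. Periodic probing [8] and high-frequency dither [9] tolerate any prescribed rate, provided the controller acts fast enough. These are sufficient conditions. They do not say which rate a given actuator can follow.

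The third problem is to tell a weakness of one design from a limit of feedback itself. Such limits are known for scalar plants with nonparametric uncertainty [10], [11]. For constant unknown multivariable plants in discrete time, the transient cost grows exponentially with the dimension [12], [13], but these plants can still be stabilized. The minimax problem has been solved for a constant unitary input matrix known up to sign [14]. To my knowledge, no matching necessary and sufficient bounds exist for the drift of an unknown multivariable input matrix.

*The contribution* of this paper is such a pair of bounds. Trying all $m$ inputs takes $mh$ seconds. Stabilization is possible if the matrix turns by less than $\pi$ in that time, and impossible if it turns by more than about $2\pi$. For strongly over-actuated plants both constants are $\pi$. Continuous-time controllers face the same limit, in the form of a vanishing robustness margin.

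Three ideas are borrowed. Probing alternates with control action, as in [8]. The impossibility proofs choose the plant after seeing the inputs, as in [12]; the new point is that this can continue forever along a path of bounded speed. One of the two probing rules combines the projection algorithm [15] with the adjugate–determinant split of [1].

## II. Critical Drift Rate

### A. Parameterization

Consider the plant

$$\dot x=Ax+B_0\big(\Lambda(t)u+d\big),\tag{1}$$

where $x\in R^n$, $u\in R^m$, $d$ is a disturbance, $B_0\in R^{n\times p}$ has full column rank, and $p\le m$. The control input matrix is $B_0\Lambda(t)$. In [1], $p=m$, $B_0=B_{ref}$ and $\Lambda=k_r^{-1}$. The case $p<m$ describes over-actuated plants.

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced matrix norm, and $\|\cdot\|_T$ is the norm of $L_2(0,T)$. A number $\kappa\ge2$ is fixed.

**Assumption 1.** *The unknown function $\Lambda(t)$ is Lipschitz, and*

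$$\Lambda\Lambda^T\succeq I_p,\qquad\|\Lambda\|\le\kappa,\qquad\|\dot\Lambda\|\le\nu.$$

Another lower bound $\beta_0$ on the singular values is handled by scaling $u$, which replaces $\nu$ with $\nu/\beta_0$.

A *controller with hold $h$* is any deterministic rule that applies a constant $u_k$ on each slot $[kh,(k+1)h)$, using the measurements up to time $kh$. Two classes of plants are studied.

**Assumption 2 (matched plants).** *$A=A_{ref}+B_0\Theta(t)$, where $B_0$ and the Hurwitz matrix $A_{ref}$ are known, and $\Theta$ is unknown and measurable. Let $A_{ref}^TP+PA_{ref}=-I$ and $S=(B_0^TPB_0)^{-1}B_0^TP$. The norms of $A_{ref},B_0,P,S,\Theta(t)$ are at most $\kappa$.*

**Assumption 3 (general plants).** *$A$ is constant, possibly unknown, and $y=Cx+\eta$ is measured. For known $\rho\ge1$ and $D$,*

$$CA^iB_0=0\quad(i<\rho-1),\qquad DCA^{\rho-1}B_0=I_p.$$

*A nominal controller $\dot x_c=A_cx_c+B_cy$, $v=C_cx_c$ is known for which*

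$$\mathcal A=\begin{bmatrix}A&B_0C_c\\B_cC&A_c\end{bmatrix}\quad\text{satisfies}\quad\|e^{\mathcal At}\|\le\kappa e^{-t/\kappa}.$$

*The norms of $A,B_0,C,D,A_c,B_c,C_c$ are at most $\kappa$.*

Assumption 3 allows non-minimum-phase plants. With $C=I$ and a suitable $\kappa$, it covers every known stabilizable pair $(A,B_0)$.

The letters $c$ and $M$ denote positive constants, which may change from line to line. They depend only on $\kappa$, $\rho$ and, where it appears, $\varepsilon$. They never depend on $n,p,m,h,\nu$.

### B. Drift that no controller can follow

**Theorem 1.** *Let $A$ be constant, $\psi^*A=\lambda\psi^*$ and $d=0$. Suppose that*

$$\text{(a)}\ \ (m-p-1)\nu h\ge\pi\qquad\text{or}\qquad\text{(b)}\ \ (m-3)\nu h\ge2\pi.$$

*Take any $x(0)$ and any controller with hold $h$, even one that knows $A$ and measures $x$ exactly and continuously. Then there is a function $\Lambda(t)$ with orthonormal rows and $\|\dot\Lambda\|\le\nu$ such that*

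$$\psi^*x(t)=e^{\lambda t}\psi^*x(0)\qquad\forall t\ge0.$$

The proof is given in Part A of the Appendix. The chosen mode receives no control at all, although every frozen plant has full control authority.

### C. Probing rules

The positive results hold under either of two conditions:

- **(C1)** $m\nu h\le\pi-\varepsilon$ and $m\ge330J$, where $0<\varepsilon<\pi$ and $J=\lceil16\pi^2/\varepsilon^2\rceil$.
- **(C2)** $p=m$ and $m\nu h\le1/(16J)$, where $J=\lceil256\kappa^2\rceil$.

Put $\delta=\nu h$. Let $e_k$ be the standard basis vector of $R^m$ with index $k\bmod m$. The first lemma says that a vector slower than $\pi/m$ per step cannot hide from a cyclic scan.

**Lemma 1.** *Under (C1), let $b_k\in R^m$ satisfy $|b_k|\ge1-\delta$ and $|b_{k+1}-b_k|\le\delta$. Then*

$$\sum_{k=0}^{Jm-1}(e_k^Tb_k)^2\ge2.$$

The proof is given in Part B of the Appendix.

Both controllers below are built on the recursion

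$$s_{k+1}=s_k+\Lambda_kU_k+w_k,\qquad\Lambda_k=\int_0^1g(\tau)\Lambda\big((k+\tau)h\big)d\tau.\tag{2}$$

Here $s_k\in R^p$ is measured, $U_k=hu_k$, $w_k$ is arbitrary, and $g$ is a probability density. By Assumption 1,

$$\|\Lambda_k\|\le\kappa,\qquad\|\Lambda_{k+1}-\Lambda_k\|\le\delta,\qquad|\Lambda_k^T\xi|\ge1-\delta\ \text{ for }|\xi|=1.$$

Each rule acts on $N$ consecutive slots, numbered from zero. If $s_0=0$, it applies zero. Otherwise it sets $\xi=s_0/|s_0|$.

**Rule 1 (under (C1)).** Let $N=Jm+1$ and

$$R=\frac1{26J},\quad L=\Big\lfloor\frac{Rm}{4\pi}\Big\rfloor,\quad\beta=\frac R{2\kappa^2},\quad\theta_1=\frac{R^2}{8\kappa^2},\quad\alpha=\frac{\theta_1}{4J(\kappa+\pi)}.$$

For $k=0,\dots,Jm-1$, apply $U_k=\alpha|s_0|e_k/\sqrt m$ and compute

$$\hat a_k=\frac{\sqrt m\,\xi^T(s_{k+1}-s_k)}{\alpha|s_0|},\qquad\hat b_k=\sum_{j=\max(0,k-L+1)}^k\hat a_je_j.$$

Stop the scan as soon as $|\hat b_k|\ge R$, and apply $U_{k+1}=-\beta|s_0|\hat b_k/|\hat b_k|$. All remaining inputs are zero.

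**Rule 2 (under (C2)).** Let $N=Jm$, $\alpha=1/(2\kappa^2)$ and $\hat\Lambda_0=0$. Choose a unit vector $\varphi_k$ such that

$$\hat\Lambda_k\varphi_k=|\hat\Lambda_k\varphi_k|\,\xi.\tag{3}$$

Namely, normalize $\operatorname{sign}(\det\hat\Lambda_k)\operatorname{adj}(\hat\Lambda_k)\xi$ if the determinant is nonzero, and take a kernel vector otherwise. Apply $U_k=-\alpha|s_0|\varphi_k/N$ and update

$$\hat\Lambda_{k+1}=\hat\Lambda_k+(Z_k-\hat\Lambda_k\varphi_k)\varphi_k^T,\qquad Z_k=-\frac{N(s_{k+1}-s_k)}{\alpha|s_0|}.\tag{4}$$

**Lemma 2.** *Let $W=(N\sum_{k<N}|w_k|^2)^{1/2}$. Put $\chi=\sqrt m$ for Rule 1 and $\chi=1$ for Rule 2. Then*

$$|s_N|\le(1-c)|s_0|+MW,\tag{5}$$

$$\max_{k\le N}|s_k|\le2|s_0|+W,\qquad\sum_{k<N}|U_k|^2\le\frac{M\chi^2}m|s_0|^2.\tag{6}$$

The proof is given in Part C of the Appendix.

**Remark 1.** The rules generate their own excitation, in proportion to the current error. They never divide by a determinant and need no retuning when the signals are rescaled.

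### D. MRAC up to the critical rate

Let $\dot x_{ref}=A_{ref}x_{ref}+B_0r$ and $e_{ref}=x-x_{ref}$. Only the samples $x(kh)+\eta_k$ are measured. The appropriate rule is applied, in consecutive frames of $N$ slots, to

$$s_k=S\big(x(kh)+\eta_k-x_{ref}(kh)\big).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, together with (C1) or (C2), and let $mh\le c$. If $|\eta_k|\le\bar\eta$ and $|d+\Theta x_{ref}-r|\le\bar d$, then*

$$|e_{ref}(t)|\le Me^{-ct}|e_{ref}(0)|+Mm(h\bar d+\bar\eta).$$

The proof is given in Part D of the Appendix. The controller does not use $\bar d$ or $\bar\eta$. The setpoint is any bounded signal, and $\Theta$ may vary arbitrarily fast.

The condition $mh\le c$ makes a scan short compared with the plant time constants. For stabilization of square plants it can be dropped.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $p=m$, $d=0$ and exact samples of $x$. If $h\le c$ and $m\nu h\le c$, then one controller with hold $h$ makes $x$ converge to zero exponentially for every such plant.*

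The proof is given in Part E of the Appendix.

### E. Relaxation of the matching and state measurement assumptions

Under Assumption 3, the rules are used to make $\Lambda u$ follow the nominal control $v$ on average. Fix a smooth probability density $g$ with compact support in $(0,1)$, and compute

$$Y_k=(-h)^{-\rho}\int_0^1g^{(\rho)}(\tau)\,Dy\big((k+\tau)h\big)d\tau.$$

Each frame now consists of $N$ idle slots, on which $u=0$, followed by $N$ active slots. Let $\bar Y$ be the mean of $Y_k$ over the idle slots of the current frame. Starting from $x_c(0)=0$ and $s_0=0$, put

$$s_{k+1}=s_k-\int_{kh}^{(k+1)h}v\,dt+\begin{cases}0,&k\text{ idle},\\h(Y_k-\bar Y),&k\text{ active}.\end{cases}\tag{7}$$

The appropriate rule is applied to $s_k$ on the active slots of each frame.

**Theorem 3.** *Let Assumptions 1 and 3 hold, together with (C1) or (C2), and let $mh\le c$. If $\int_0^1|g-1|\,d\tau$ is small enough, depending only on $\kappa,\rho,\varepsilon$, then for all $T$*

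$$\|x\|_T+\chi^{-1}\|u\|_T\le M\big(|x(0)|+\|d\|_T+h^{-\rho}\|\eta\|_T\big).\tag{8}$$

*In particular, $x(t)\to0$ whenever $d,\eta\in L_2$.*

Here $g$ is fixed once, in terms of $\kappa,\rho,\varepsilon$. The proof is given in Part F of the Appendix.

Now fix a family of plants that satisfies Assumption 2, or Assumption 3 with a common $D$ and nominal controller. Call it *unstable* if it contains a constant $A$ with an eigenvalue of nonnegative real part.

The *critical drift rate* $\nu^*(h)$ is the supremum of those $\nu$ for which one controller with hold $h$ gives $x(t)\to0$. This is required for every plant of the family, every $x(0)$ and every $\Lambda$ satisfying Assumption 1, without disturbances or noise.

**Corollary 1.** *For every unstable family, if $m\ge330\lceil16\pi^2/\varepsilon^2\rceil$ and $mh\le c$, then*

$$\pi-\varepsilon\ \le\ mh\,\nu^*(h)\ \le\ \min\Big\{\frac{2\pi m}{m-3},\ \frac{\pi m}{m-p-1}\Big\},$$

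*where the last fraction is omitted if $p>m-2$. Under Assumption 2 with $p=m\ge4$ and $h\le c$, one has $c\le mh\,\nu^*(h)\le8\pi$.*

The upper bounds follow from Theorem 1. The lower bounds follow from Theorems 2 and 3 and Proposition 1. Thus, in the regime of the first statement, the constant $\pi$ is asymptotically exact when $p=o(m)$, whatever the unstable dynamics.

### F. Continuous-time controllers

Now let the controller be any deterministic causal map from locally square-integrable $y$ to locally square-integrable $u$. Unmodelled dynamics of level $\Delta$ are described by

$$\|(d,\eta)\|_T\le\Delta\,\|(u,y)\|_T\qquad\forall T.\tag{9}$$

A controller *tolerates* $\Delta$ if every closed-loop solution that satisfies (9) has $(u,y)\in L_2$, for all plants of the family and all admissible $\Lambda$. Let $\Delta^*(\nu)$ be the supremum of the levels tolerated by some controller.

**Theorem 4.** *Consider an unstable family under Assumptions 1 and 3, with $p=m\ge4\rho+6$ and $\nu>0$. Then*

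$$\frac c{\big(m(1+\nu)\big)^\rho}\le\Delta^*(\nu)\le\frac M{(m\nu)^\rho}.$$

*The upper bound holds even if $(d,\eta)$ must be a causal linear function of $u$.*

The proof is given in Part G of the Appendix. For $\nu\ge1$ the two bounds have the same order, so faster switching cannot remove the limit.

## III. Examples

The examples are analytical; no simulation is reported.

*Origin of the constant.* Let $m$ be even and

$$b_k=e_0\sin(\pi k/m)+e_{m/2}\cos(\pi k/m).$$

This unit vector turns by $\pi/m$ per step, and $e_k^Tb_k=0$ for all $k$. So $\pi$ cannot be increased in Lemma 1. Each input is tested once in $mh$ seconds, and a sinusoid of frequency $\pi/(mh)$ can vanish at all these instants. This is the Nyquist frequency of the scan.

*The plant of [1].* Take $m/2$ copies of $A=\begin{bmatrix}1&1\\4&2\end{bmatrix}$ with $B_0=I$, and let $\Lambda$ mix all the inputs. Each copy has the unstable eigenvalue $(3+\sqrt{17})/2$.

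For $m=100$ and $h=0.01$ s, Theorem 1 shows that rotations at $6.5$ rad/s defeat every controller. In contrast, suppose the sign is known, in the sense that $\Lambda+\Lambda^T\succeq I$. Then sampled proportional feedback, with a gain and a small hold independent of $m$, tolerates any drift rate. The limit is thus the price of not knowing the sign.

## IV. Conclusion

The question left in [1] has a quantitative answer. For an unstable plant with an unknown control input matrix, "quasi-stationary" means $m\nu h$ below a constant. For large $m$ and small $mh$, that constant is asymptotically $\pi$ when $p=o(m)$, and asymptotically between $\pi$ and $2\pi$ in general.

Several points are not settled. The exact constant for square matrices is open. The lower bound on $m$ in (C1) is large, and no constants were optimized. Theorem 2 gives tracking within $O(mh)$, not exact tracking. Finally, the matrix in Theorem 1 depends on the controller, so the theorem does not cover randomized controllers facing a drift independent of their random choices.

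## Appendix

### A. Proof of Theorem 1

Divide time into blocks of $\ell$ slots. Let $\mathcal U_i$ be the span of the inputs applied in block $i$, with $\mathcal U_{-1}=\{0\}$.

*Case (a).* Take $\ell=\lfloor(m-p)/2\rfloor$, so that $\pi/(2\ell h)\le\nu$. Let $u_k$ be the inputs that the controller produces along the free motion $e^{At}x(0)$. Since $m-2\ell\ge p$, there are $p$-dimensional subspaces $\mathcal E_i$ orthogonal to $\mathcal U_{i-1}+\mathcal U_i$.

Both $\mathcal E_i$ and $\mathcal E_{i+1}$ lie in $\mathcal U_i^\perp$. Their principal vectors span mutually orthogonal planes or lines, and the principal angles are at most $\pi/2$ [17]. Hence there is a skew matrix $X_i$, vanishing on $\mathcal U_i$, with $\|X_i\|\le\pi/2$ and $e^{X_i}\mathcal E_i=\mathcal E_{i+1}$.

Let the rows of $\Lambda(0)$ be an orthonormal basis of $\mathcal E_0$. On block $i$ put

$$\Lambda(t)^T=e^{\tau X_i}\Lambda(i\ell h)^T,\qquad\tau=t/(\ell h)-i.$$

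The rows remain orthonormal and orthogonal to $\mathcal U_i$, and $\|\dot\Lambda\|\le\nu$. So $\Lambda u\equiv0$, and the free motion is the closed-loop solution.

*Case (b).* Take $\ell=\lfloor(m-2)/2\rfloor$, so that $\pi/(\ell h)\le\nu$. Let $\Pi=[I_p\ \ 0]$. Let $\mathcal Z\subset R^m$ be spanned by the real and imaginary parts of $(\psi^*B_0\Pi)^T$. Then $\dim\mathcal Z^\perp\ge2\ell$.

We construct $v_k\in\mathcal Z^\perp$ recursively and drive the plant by $\dot x=Ax+B_0\Pi v_k$. The recursion maintains one property: over the previous block and the elapsed part of the current block, $u_j\mapsto v_j$ defines a linear isometry into $\mathcal Z^\perp$.

When the controller announces $u_k$, extend this isometry to $u_k$ and call the image $v_k$. This is possible because at most $2\ell$ vectors are involved. At the start of a new block, first restrict the isometry to the block just completed.

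Since $2\ell<m$, the isometry on $\mathcal U_{i-1}+\mathcal U_i$ extends to some $Q_i\in SO(m)$. The matrices $Q_i$ and $Q_{i+1}$ agree on $\mathcal U_i$. So $Q_i^{-1}Q_{i+1}=e^{X_i}$, with $X_i$ skew, zero on $\mathcal U_i$, and $\|X_i\|\le\pi$.

On block $i$ put $Q(t)=Q_ie^{\tau X_i}$ and $\Lambda=\Pi Q$. Then $\|\dot\Lambda\|\le\nu$, and $Q(t)u_k=v_k$ throughout slot $k$. The constructed motion is therefore the closed-loop solution, and $\psi^*B_0\Lambda u\equiv0$. ∎

### B. Proof of Lemma 1

Put $a_k=e_k^Tb_k$. We use the discrete Wirtinger inequality [16]: if $g_0=g_m=0$, then

$$\omega^2\sum_jg_j^2\le\sum_j(g_{j+1}-g_j)^2,\qquad\omega=2\sin\frac\pi{2m}.$$

For $0\le k<(J-1)m$, consider $f_j=e_k^Tb_{k+j}$, $j=0,\dots,m$. Write $f=g+l$, where $l$ is affine in $j$, $l_0=a_k$ and $l_m=a_{k+m}$. The increments of $g$ are those of $f$ minus their mean. Therefore

$$\sum_{j<m}g_j^2\le\omega^{-2}\sum_{j<m}(f_{j+1}-f_j)^2,\qquad\sum_{j<m}l_j^2\le m(a_k^2+a_{k+m}^2).$$

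As $k$ and $j<m$ vary, no entry of any $b_i$ is used twice. Every entry of $b_i$ is used when $m-1\le i<(J-1)m$. Summing over $k$ and applying Minkowski's inequality gives

$$(1-\delta)\sqrt{(J-2)m}\le\frac\delta\omega\sqrt{Jm}+\Big(2m\sum_{k<Jm}a_k^2\Big)^{1/2}.$$

Now $\delta/\omega\le1-\varepsilon/\pi+m^{-2}$. Since $m\ge J$, also $(1-\delta)\sqrt{1-2/J}\ge1-(\pi+2)/J$. Hence

$$\Big(2\sum_{k<Jm}a_k^2\Big)^{1/2}\ge\sqrt J\Big(\frac\varepsilon\pi-\frac6J\Big)\ge\frac{\varepsilon\sqrt J}{2\pi}\ge2.\qquad∎$$

### C. Proof of Lemma 2

Note that $\sum|w_k|\le W$. For each rule we prove (6), and then prove $|s_N|\le(1-c)|s_0|$ when $W\le c_1|s_0|$, for a constant $c_1>0$. This suffices, because for $W>c_1|s_0|$ the bound (6) gives $|s_N|\le(1+2/c_1)W$.

*Rule 1.* Within one cycle of $m$ probes, the partial sums of the $U_k$ have norm at most $\alpha|s_0|$. Summation by parts bounds the partial sums of $\Lambda_kU_k$ over that cycle by $(\kappa+m\delta)\alpha|s_0|$. So the probes together displace $s$ by at most $\theta_1|s_0|/4$ at any time.

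The final step displaces $s$ by at most $\kappa\beta|s_0|$. Also $\sum|U_k|^2\le(J\alpha^2+\beta^2)|s_0|^2$. This proves (6).

Let $c_1=\min\{\alpha R,\theta_1\}/4$ and $W\le c_1|s_0|$. Put $b_k=\Lambda_k^T\xi$ and $a_k=e_k^Tb_k$. Over the probes actually made,

$$\Big(\sum(\hat a_k-a_k)^2\Big)^{1/2}\le\frac W{\alpha|s_0|}\le\frac R4.$$

By (C1), $Rm/(8\pi)\le L\le m$ and $L\delta\le R/4$.

Suppose that the scan never stops. Covering its indices by $\lceil Jm/L\rceil$ windows gives $\sum\hat a_k^2\le(8\pi J/R+1)R^2<1$. Then $\sum a_k^2<2$, contrary to Lemma 1.

So the scan stops at some $k$. With $j$ and $i$ running over its last window,

$$\sum_je_je_j^Tb_{k+1}-\sum_ja_je_j=\sum_i\Big(\sum_{j\le i}e_je_j^T\Big)(b_{i+1}-b_i).$$

Each inner sum is an orthogonal projection, so the right side has norm at most $L\delta$. It follows that

$$b_{k+1}^T\hat b_k/|\hat b_k|\ge R-R/4-R/4=R/2.$$

Consequently,

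$$|s_0+\Lambda_{k+1}U_{k+1}|^2\le(1-\beta R+\beta^2\kappa^2)|s_0|^2\le(1-\theta_1)^2|s_0|^2.$$

Adding the effects of the probes and of $w$ gives $|s_N|\le(1-\theta_1/2)|s_0|$.

*Rule 2.* The bounds (6) follow from $|U_k|=\alpha|s_0|/N$. Put $E_k=\hat\Lambda_k-\Lambda_0$, $\epsilon_k=|E_k\varphi_k|$ and $\mu_k=Z_k-\Lambda_0\varphi_k$. By (4),

$$E_{k+1}=E_k(I-\varphi_k\varphi_k^T)+\mu_k\varphi_k^T.$$

In the Frobenius norm this gives $\|E_{k+1}\|_F^2=\|E_k\|_F^2-\epsilon_k^2+|\mu_k|^2$. Since $\|E_0\|_F^2\le\kappa^2m$,

$$\frac1N\sum\epsilon_k^2\le\frac{\kappa^2}J+\frac1N\sum|\mu_k|^2.\tag{A1}$$

By (3), $\xi^T\Lambda_0\varphi_k\ge|\hat\Lambda_k\varphi_k|-\epsilon_k\ge1-\delta-2\epsilon_k$. Hence

$$\xi^T\Lambda_k\varphi_k\ge1-2N\delta-2\epsilon_k.\tag{A2}$$

Let $W\le\alpha|s_0|/16$. The root mean square of $|\mu_k|$ is at most $N\delta+W/(\alpha|s_0|)\le1/8$. By (A1), that of $\epsilon_k$ is at most $3/16$.

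By (A2), the mean $\bar v$ of the vectors $\Lambda_k\varphi_k$ satisfies $\xi^T\bar v\ge1/2$. Also $|\bar v|\le\kappa$. So $|\xi-\alpha\bar v|\le1-\alpha/4$, and $|s_N|\le(1-\alpha/8)|s_0|$. ∎

### D. Proof of Theorem 2

Put $s=Se_{ref}$ and $z=e_{ref}-B_0s$. Since $SB_0=I$,

$$\dot s=\Lambda u+f,\qquad f=SAe_{ref}+d+\Theta x_{ref}-r,$$

$$\dot z=(I-B_0S)A_{ref}(z+B_0s).$$

Since $B_0^TPz=0$, we have $\frac d{dt}z^TPz=-|z|^2+2z^TPA_{ref}B_0s$. Thus, for some $c_2>0$ depending on $\kappa$,

$$|z(t)|\le Me^{-2c_2t}|z(0)|+M\int_0^te^{-2c_2(t-\tau)}|s(\tau)|d\tau.\tag{A3}$$

The samples obey (2) with $g=1$ and $w_k=\int_{kh}^{(k+1)h}f\,dt+S(\eta_{k+1}-\eta_k)$. Let $H=Nh\le Mmh$ and

$$\Omega(t)=|e_{ref}(0)|e^{-c_2t}+m(h\bar d+\bar\eta).$$

If $\Omega\equiv0$, then $u$ and $e_{ref}$ vanish. Otherwise let $\gamma$ be the maximum of $|e_{ref}|/\Omega$ over a finite number of initial frames. In frame $i$,

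$$W\le H\sup|f|+2\kappa N\bar\eta\le M(1+H\gamma)\Omega(iH).$$

For small $H$, the contraction in (5) dominates the factor $e^{c_2H}$. Induction then gives $|s_{iN}|\le M(1+H\gamma)\Omega(iH)$.

By (6), which also gives $|U_k|\le M|s_{iN}|$, the bound $|s(t)|\le M(1+H\gamma)\Omega(t)$ holds throughout each frame. By (A3), the same bound holds for $z$.

Therefore $\gamma\le M(1+H\gamma)$. If $MH\le1/2$, then $\gamma\le2M$, whatever the number of frames. ∎

### E. Proof of Proposition 1

Write $x_k=x(kh)$; we may assume $x_k\ne0$, applying zero otherwise. Use frames of $N=Jm$ slots and a gain $K\ge2\kappa$, where $K$ and $J$ are chosen below. Reset $\hat\Lambda$ to zero at the start of each frame.

Choose $\varphi_k$ by (3), with $\xi$ replaced by the unit vector along $-B_0^TPx_k$. If this vector is zero, take any unit vector. Apply $u_k=K|x_k|\varphi_k$, and use the update in (4) with

$$Z_k=\frac{S(x_{k+1}-x_k)}{hK|x_k|}.$$

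If $hK\le1$, then $|x(t)-x_k|\le MhK|x_k|$ on slot $k$. So $|\mu_k|\le N\delta+M/K$, and (A1) applies.

The estimate (A2) also holds with $\Lambda(t)$ in place of $\Lambda_k$. For $N\delta\le1/8$ it gives $\xi^T\Lambda(t)\varphi_k\ge1/2-4\epsilon_k^2$.

For $V=x^TPx$ we have $\dot V=-|x|^2+2x^TPB_0(\Lambda u+\Theta x)$. Replace $x$ with $x_k$ and use $K\ge2\kappa$ to obtain

$$\dot V\le\big(-1+MhK^2+MK\epsilon_k^2\big)|x_k|^2.$$

If $hK^2$ is small, then $V(x_{k+1})\le V(x_k)\exp\big(h(-c+MK\epsilon_k^2)\big)$. By (A1),

$$\frac KN\sum\epsilon_k^2\le\frac{K\kappa^2}J+2K(N\delta)^2+\frac MK.$$

Choose $K$ large, then $J$ large, and then $N\delta=Jm\nu h$ and $h$ small. All these choices depend only on $\kappa$. Each frame then multiplies $V$ by at most $e^{-cNh}$, and the growth within a frame is bounded. ∎

### F. Proof of Theorem 3

By causality it suffices to take $T$ at the end of a frame. Let $H=2Nh$ and $\epsilon_g=\int|g-1|\le1$. In this proof $M$ does not depend on $g$, while $M_g$ may.

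Put $G=DCA^\rho$. Since $(DCx)^{(\rho)}=Gx+\Lambda u+d$, integration by parts gives

$$Y_k=\Lambda_ku_k+\int_0^1g(\tau)(Gx+d)\big((k+\tau)h\big)d\tau+\eta'_k,\tag{A4}$$

where $h|\eta_k'|^2\le M_gh^{-2\rho}\int_{kh}^{(k+1)h}|\eta|^2dt$.

Let $q$ be the step function equal to $Y_k-\bar Y-\Lambda_ku_k$ on active slots and to zero on idle ones. Then (7) has the form (2), with $w_k=\int_{kh}^{(k+1)h}(q-v)dt$. Put $\zeta=(x,x_c)$ and $F=\|\zeta\|_T+\|q\|_T$.

*Step 1: the input.* Let $\sigma_i$ be the norm of $s_k$ at the start of the active part of frame $i$, and put $\sigma_{-1}=0$. By (5), $\sigma_i$ is at most $(1-c)\sigma_{i-1}$ plus $M\sqrt H$ times the $L_2$ norm of $q-v$ between these two instants. Summation and (6) give

$$\sum\sigma_i^2\le MHF^2,\qquad\|u\|_T\le M\chi F.\tag{A5}$$

*Step 2: the averaging error.* Let $\bar\Lambda_k$ be the unweighted mean of $\Lambda$ over slot $k$, and put $\bar q=q+(\Lambda_k-\bar\Lambda_k)u_k$. We have $\|\Lambda_k-\bar\Lambda_k\|\le\delta\epsilon_g$ and $\delta\chi\le\pi$. So $\|\bar q-q\|_T\le M\epsilon_gF$.

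The function $s(t)=\int_0^t(\Lambda u+\bar q-v)d\tau$ satisfies $s(kh)=s_k$. Let $\bar s_i$ be its largest norm in frame $i$. By (6), $\bar s_i$ is at most $M\sigma_i$ plus $M\sqrt H$ times the $L_2$ norm of $(q,\bar q,v)$ on that frame. Hence

$$\|s\|_T^2\le H\sum\bar s_i^2\le MH^2F^2.\tag{A6}$$

*Step 3: the nominal loop.* Let $\mathcal B=(B_0;0)$, $\mathcal L=(0;B_c)$ and $\bar\zeta=\zeta-\mathcal Bs$. Then

$$\dot{\bar\zeta}=\mathcal A\bar\zeta+\mathcal A\mathcal Bs+\mathcal B(d-\bar q)+\mathcal L\eta.$$

By Assumption 3 and (A6),

$$\|\zeta\|_T\le M\big(|x(0)|+\|d\|_T+\|\eta\|_T+\|q\|_T+(H+\epsilon_g)F\big),\tag{A7}$$

$$\|\dot{\bar\zeta}\|_T\le M\big(F+\|d\|_T+\|\eta\|_T\big).$$

*Step 4: the measurement error.* By (A4), the contribution of $Gx$ to $q$ is a difference of two averages over the same frame. It is therefore at most $\|G\|$ times the oscillation of $x$ in that frame. This oscillation is at most $\int|\dot{\bar\zeta}|dt+M\bar s_i$, where the integral is over the frame.

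The contributions of $d$ and $\eta$ are bounded by the Cauchy–Schwarz inequality, since the idle and active parts have equal length. Thus

$$\|q\|_T\le M_g\big(\|d\|_T+h^{-\rho}\|\eta\|_T\big)+MHF.$$

Together with (A7), this gives

$$F\le M_g\big(|x(0)|+\|d\|_T+h^{-\rho}\|\eta\|_T\big)+M(H+\epsilon_g)F.$$

Take $\epsilon_g$ and $H$ so small that $M(H+\epsilon_g)\le1/2$, and fix $g$. Then (8) follows from (A5). If $d,\eta\in L_2$, then $x,\dot x\in L_2$, so $x\to0$. ∎

### G. Proof of Theorem 4

*Lower bound.* Use Theorem 3 with Rule 2 and $h=c/(m(1+\nu))$. Then

$$\|(u,y)\|_T\le M|x(0)|+Mh^{-\rho}\|(d,\eta)\|_T.$$

Under (9) with $\Delta\le h^\rho/(2M)$, the left side is bounded uniformly in $T$.

*Upper bound.* Fix a controller. Take $\psi^*A=\lambda\psi^*$ with $\operatorname{Re}\lambda\ge0$, and take $x(0)$ with $\psi^*x(0)\ne0$. Put

$$\ell=\Big\lfloor\frac{m-2}{2\rho+2}\Big\rfloor\ge2,\qquad h=\frac{2\pi}{\ell\nu}\le\frac M{m\nu}.$$

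*Step 1: a delay operator.* Let $\mathcal S$ be the causal linear operator defined as follows. On slot $0$, $\mathcal Sf=0$. On slot $k+1$, $\mathcal Sf$ is the polynomial of degree less than $\rho$ whose moments $\int t^i(\cdot)\,dt$, $i<\rho$, equal those of $f$ on slot $k$.

Let $\Phi$ be the $\rho$-fold integral of $\mathcal Sf-f$ from zero. The part of $f$ on slot $k$ contributes to $\Phi$ only on slots $k$ and $k+1$, because the moments cancel. By translation, scaling and causality,

$$\|\mathcal Sf\|_T\le M\|f\|_T,\qquad\|\Phi\|_T\le Mh^\rho\|f\|_T.\tag{A8}$$

*Step 2: the matrix.* Feed the controller with $y=Cx^\circ$, where $\dot x^\circ=Ax^\circ+B_0v^\circ$, $x^\circ(0)=x(0)$, and $v^\circ=0$ on slot $0$.

At the end of slot $k$, form the $\rho+1$ moments $\int t^iu\,dt$, $0\le i\le\rho$, over that slot. Extend the isometry of Part A(b) to them, in place of $u_k$. This is possible because $2\ell(\rho+1)\le m-2$.

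On slot $k+1$, let $v^\circ$ be the polynomial of degree less than $\rho$ whose first $\rho$ moments are twice the images of those of $u$. The recursion is well defined by causality. Since $v^\circ$ takes values in $\mathcal Z^\perp$,

$$\psi^*x^\circ(t)=e^{\lambda t}\psi^*x(0).\tag{A9}$$

Construct $Q(t)$ as in Part A(b). Let $\Lambda$ be the piecewise linear interpolant of $2Q$ at the points $kh$. Its singular values lie in $[2\cos(\pi/(2\ell)),2]\subset[1,2]$, and $\|\dot\Lambda\|\le2\pi/(\ell h)=\nu$. So Assumption 1 holds.

On slot $k$, $\Lambda$ is affine in $t$, and both of its end values equal twice the isometry on the moments of $u$ up to order $\rho$. So the first $\rho$ moments of $\Lambda u$ on that slot are twice the images of those of $u$. In other words, $v^\circ=\mathcal S(\Lambda u)$.

*Step 3: the unmodelled dynamics.* Take $f=\Lambda u$ in Step 1. Let $(\tilde x,\tilde x_c)$ be the zero-state response of the system $(\mathcal A,\mathcal B)$ to $\Phi^{(\rho)}=v^\circ-\Lambda u$. Put

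$$x=x^\circ-\tilde x,\qquad d=-C_c\tilde x_c,\qquad\eta=C\tilde x.$$

Then (1) holds and $y=Cx+\eta$. So this is a closed-loop solution, and $(d,\eta)$ is a causal linear function of $u$.

Let $\mathcal C$ be the matrix that maps $(\tilde x,\tilde x_c)$ to $(d,\eta)$. By Assumption 3, $\mathcal C\mathcal A^i\mathcal B=0$ for $i<\rho-1$. The transfer function from $\Phi$ to $(d,\eta)$, in the Laplace variable $s$, is therefore

$$s^\rho\,\mathcal C(sI-\mathcal A)^{-1}\mathcal B=\mathcal C\mathcal A^{\rho-1}\big(I+\mathcal A(sI-\mathcal A)^{-1}\big)\mathcal B.$$

Its $H_\infty$ norm is at most $M$. By (A8), condition (9) holds with $\Delta=Mh^\rho\le M(m\nu)^{-\rho}$.

Suppose that $(u,y)\in L_2$. Then $v^\circ\in L_2$ by (A8). The pair $(A,C)$ is detectable because $\mathcal A$ is Hurwitz, so $x^\circ\in L_2$. This contradicts (A9). ∎
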